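# Beyond Packing Bounds: Sharp Conditioning Complexity of Stochastic Diffusion Retrieval

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent analysis of diffusion retrieval shows that the true score, conditioned on a $d$-dimensional query embedding, has Lipschitz constant $\Omega(m^{2/d})$ on one family of tasks with $2m$ documents. We determine how much sensitivity a retriever actually needs. We allow any drift network, provided the sampler injects Gaussian noise throughout and sees the query only through its drift. Sensitivity is the Lipschitz constant in the embedding, accumulated along the run.

For Euclidean conditioning, no such sampler identifies the query more reliably than one noisy observation of the embedding at the same sensitivity. Consequently, with embeddings in the unit ball, the least sensitivity needed to return each of $N$ relevance sets exactly *equals* the least radius of an $N$-word code for the Gaussian channel. At fixed error probability, this is $(1+o(1))\sqrt{d(N^{2/d}-1)}$ as $d,N\to\infty$. At error $1/4$ the formula holds up to absolute constants for every norm and every $d\ge2$, so token-level conditioning helps only by adding coordinates. For top-$k$ retrieval from $n\ge16k$ documents with $k\le d$, sampling one relevant document per run is cheaper by a factor $\Theta(\sqrt k)$.

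## 1. Introduction

Dense retrieval compresses a query into one vector and scores documents by inner products. The dimension of that vector limits the relevance patterns that can be expressed (Weller et al., 2025). Diffusion retrieval replaces the inner product by a long nonlinear computation that consults the query at every step. It is natural to ask how much this buys.

*Beyond Embeddings* (Anonymous), cited below as [BE], poses this question in terms of sensitivity. Its Theorem A.1 treats a task with $2m$ documents and $\binom m2$ queries. It shows that the true conditional score has Lipschitz constant $\Omega(m^{2/d})$ in a bounded $d$-dimensional embedding. Its Theorem A.3 argues that logarithmically many tokens avoid this growth.

This leaves the requirement on an actual retriever open. The bound concerns the true score at one state, where a learned network need not agree with it. It covers one family of tasks, and it reduces to a constant once $d\gtrsim\log m$. Moreover, the token model is given more coordinates than the embedding.

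We resolve these points for stochastic samplers that see the query only through their drift. The answers are expressed through

$$B(d,N)=\sqrt{d\,(N^{2/d}-1)}.$$

Our contributions are the following.

- **An Exact Comparison Theorem:** Fix any Euclidean encoder and any query distribution. Among samplers of a given sensitivity, a constant drift, linear in the embedding, is optimal for identifying the query, for ranking candidate queries, and for mutual information (Theorem A.1). No constants are lost.

- **The Sharp Scaling Law:** For Euclidean conditioning, exact retrieval of any $N$ relevance sets at fixed error has optimal sensitivity $(1+o(1))B(d,N)$ as $d,N\to\infty$. For any other success criterion, the lower and upper bounds hold with $N$ replaced by a fractional and an integral covering number (Theorem A.2). On the family of [BE], the order is $\sqrt{\min\{d,\log m\}}\;m^{2/d}$.

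- **Tokens and Single-Document Sampling:** At error $1/4$, the law holds up to absolute constants in every norm on $\mathbb R^d$, $d\ge2$. If a run need only sample one of $k$ relevant documents, the optimum over all $k$-subsets of $n$ documents is $\Theta\big(B(d,\binom nk)/\sqrt k\big)$, provided $k\le d$ and $n\ge16k$ (Theorem A.3).

## 2. Related Work

**Capacity of retrieval embeddings** Weller et al. (2025) show by packing that realizing all $k$-subsets with margin $\gamma$ requires $\binom nk\le(1+1/\gamma)^d$. Without a margin, dimension $2k$ suffices (Wang et al., 2026). Bangachev et al. (2026) show that $\Theta(k\log(n/k))$ dimensions are necessary and sufficient for a margin of optimal order. Jayaram (2026) and Agarwal et al. (2026) separate multi-vector scoring from single-vector scoring.

These results fix the scoring rule, whereas we optimize over the whole network. Packing arguments, including that of [BE], examine two queries at a time. The extra factor $\sqrt{\min\{d,\log N\}}$ in our law arises because a query must be distinguished from all its competitors at once.

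**Gaussian comparison and channel coding** For a single Gaussian observation, it is known that contracting the signals loses information. Mourtada (2023) proves this for the integral that gives the success probability under a uniform prior, and Aishwarya & Li (2025) prove it for entropies. For two hypotheses, the adaptive statement is the composition theorem of Gaussian differential privacy (Dong et al., 2022; Smith & Thakurta, 2022). These are the closest predecessors of Theorem A.1, which handles adaptivity and many hypotheses together. Its proof combines the sign condition behind Slepian's (1962) inequality with the supermartingale method for comparing option prices (El Karoui et al., 1998; Bergenthum & Rüschendorf, 2006).

The function $B$ inverts Shannon's (1949) capacity formula, and our estimates for Gaussian codes are standard (see Polyanskiy et al., 2010). The new step is the exact reduction to such codes. It is specific to Lipschitz constraints: under a power constraint, feedback greatly reduces the error probability (Schalkwijk & Kailath, 1966).

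## 3. Framework for Analyzing Conditioning Sensitivity

Logarithms are natural, $|\cdot|$ denotes the Euclidean norm of a vector, and $\asymp$ hides absolute constants.

### 3.1. Retrieval Tasks

A task consists of a finite query set $\mathcal Q$, a finite set of outputs, and a nonempty set of acceptable outputs for each query. In *exact retrieval*, the only acceptable output for $q$ is its relevance set $\mathcal S_q$. Thresholds on recall or NDCG give other examples.

Let $N$ be the least size of a set of outputs that contains an acceptable one for every query. Its fractional version $N^*$ is defined by

$$\frac1{N^*}=\min_\mu\ \max_{o}\ \mu\{q:\ o\text{ is acceptable for }q\},\tag{1}$$

where $\mu$ ranges over distributions on $\mathcal Q$. We assume $N^*>1$. The greedy covering bound gives $N^*\le N\le N^*(1+\log|\mathcal Q|)$ (Lovász, 1975). In exact retrieval, both numbers count the distinct relevance sets.

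### 3.2. Retrievers and Their Sensitivity

Fix a norm $\|\cdot\|$ on $\mathbb R^d$. A *diffusion retriever* has an encoder $E:\mathcal Q\to\mathbb R^d$ and a random seed $\omega$. The seed includes the initial state, and its law does not depend on the query. In a state space of any finite dimension, the retriever runs

$$dX_t=b_t\big(\omega,X_{[0,t]},E(q)\big)\,dt+g(t)\,dW_t,\qquad 0\le t\le1.\tag{2}$$

Its output is any measurable function of $(\omega,X)$.

We make three regularity assumptions. The schedule $g$ is bounded above and away from zero. The drifts are progressively measurable, and those of any two queries differ by a bounded amount. Equation (2) has a weak solution that is unique in law. None of these bounds enters our results. Since the drift may depend on the past, discrete samplers with Gaussian steps are included.

Define the sensitivity at time $t$, and the sensitivity of the run, by

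$$\lambda_t=\max_{E(q)\ne E(r)}\frac{\big|b_t(\omega,X_{[0,t]},E(q))-b_t(\omega,X_{[0,t]},E(r))\big|}{g(t)\,\|E(q)-E(r)\|},\qquad K^2=\int_0^1\lambda_t^2\,dt.$$

An empty maximum is zero. With $R=\max_q\|E(q)\|$, the *budget* of the retriever is $R\cdot\operatorname{ess\,sup}K$. It is unchanged by rescaling the embeddings. The *conditioning complexity* $\beta_d(\delta)$ is the infimal budget of a retriever that succeeds on every query with probability at least $1-\delta$.

In a score-based sampler, the query enters through the term $g(t)^2s_\theta(x,t;c)$. If $s_\theta$ is $\ell(t)$-Lipschitz in $c$, then $K^2\le\int g^2\ell^2$. Hence every successful network satisfies

$$\sup_t\ell(t)\ \ge\ \frac{\beta_d(\delta)}{R\,\|g\|_{L^2}}.\tag{3}$$

## 4. Diffusion Retrieval under a Sensitivity Budget

### 4.1. A Channel View of Conditioning

A sampler can inspect its trajectory and then choose which nonlinear feature of the embedding to use next. Theorem A.1 shows that this freedom does not help to identify the query. In the Euclidean norm, a run with $K\le L$ does no better than the single observation

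$$Y=L\,E(q)+Z,\qquad Z\sim\mathcal N(0,I_d).\tag{4}$$

The drift $b_t=LE(q)$, with $g=1$ and $X_0=0$, produces exactly this observation. After rescaling, it is the reverse diffusion toward the point $E(q)$, stopped at noise level $1/L$.

Exact retrieval is therefore equivalent to channel coding. For fixed $\delta\in(0,1)$, Theorem A.2 gives

$$\boxed{\ \beta_d(\delta)=(1+o(1))\sqrt{d\,(N^{2/d}-1)}\ }\qquad\text{as }\min\{d,N\}\to\infty,\tag{5}$$

with no relation required between $d$ and $N$. To read this formula, put $v(d,N)=d(1-N^{-2/d})$. Then

$$B(d,N)=\sqrt{v(d,N)}\;N^{1/d},\qquad v(d,N)\asymp\min\{d,\log N\}.\tag{6}$$

### 4.2. Embeddings versus Tokens

A sequence of $T$ token vectors in $\mathbb R^{d_e}$ is a point of $\mathbb R^{Td_e}$. The root-mean-square token distance of [BE] is Euclidean, so (5) applies with $d=Td_e$. Other norms, such as the maximum over tokens, change $\beta_d(1/4)$ for exact retrieval by at most an absolute factor (Theorem A.3). Restricting tokens to a fixed vocabulary can only increase the budget.

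Both regimes contrasted in [BE] now come from one formula. For fixed $d$, the budget grows as $N^{1/d}$. Once $Td_e\gtrsim\log N$, its square is of order $\log N$, and a single vector of that dimension does equally well. Finally, $B(d,N)\ge\sqrt{2\log N}$ for every $d$, so no number of tokens keeps the budget bounded as $N$ grows.

## 5. The Framework in Practice

### 5.1. Results

**The pair family.** The task in [BE] has $N=\binom m2$. For exact retrieval and $m\ge3$, $d\ge2$,

$$\beta_d(1/4)\asymp\sqrt{\min\{d,\log m\}}\;m^{2/d}.$$

For $m\ge32$, the same order holds when each run samples one document. To see this, merge the twin documents and apply Theorem A.3(b) with $k=2$. By (3), the lower bound applies to learned networks.

**Top-$k$ retrieval.** Exact retrieval of all $k$-subsets has $N=\binom nk$. For $k=n/2$ and fixed $d\ge2$, the budget is $2^{(1+o(1))n/d}$, which is exponential in the corpus size.

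**Partial recall.** Suppose a returned $k$-set is acceptable when it contains at least $j$ relevant documents. By symmetry,

$$N^*=\binom nk\Big/\sum_{i\ge j}\binom ki\binom{n-k}{k-i}.$$

Formula (5) holds with this $N^*$ whenever $\log\log\binom nk=o(\min\{d,\log N^*\})$.

### 5.2. Discussion

**Why the whole run matters.** The factor $\sqrt{\min\{d,\log N\}}$ is invisible in the true score at one noise level. Take orthonormal documents $e_i$. The mixture score is $\sigma^{-2}(D_S(x)-x)$, where $D_S(x)$ is the softmax of $x/\sigma^2$ over $S$. For distinct nonempty $S,S'$, the supremum of $|D_S-D_{S'}|$ lies in $[1,\sqrt2]$; for the lower bound, take $x=te_i$ with $i\in S\triangle S'$ and $t\to\infty$. By sphere packing, the best Lipschitz constant at unit radius is then $\Theta(\sigma^{-2}N^{1/d})$. Thus the order in [BE] is optimal for the true score at one level. Our law describes what successful retrieval requires of an arbitrary network.

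### 5.3. Limitations and Future Work

**Noise is essential.** Deterministic samplers are excluded, as is a final noiseless step that uses the query. Some such exclusion is necessary. The flow $\dot x=L(c-x)$ with Gaussian $x_0$ gives $e^Lx_1=(e^L-1)c+x_0$, so it imitates budget $\beta$ with $L=\log(1+\beta)$.

**Computation and training.** The optimal readout searches over $N$ answers. We make no claim about running time, or about the sample-complexity statements in [BE].

**Open cases.** For single-document sampling, we do not determine the leading constant or treat $k>d$. For general success criteria, our bounds may differ when $N$ is much larger than $N^*$.

## 6. Conclusion

For stochastic diffusion with Euclidean conditioning, exact retrieval has the same cost as coding for a Gaussian channel. This replaces a packing bound for one score field by an optimal law for every network in the model. It also attributes the advantage of token-level conditioning to the number of coordinates supplied.

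## Impact Statement

This work is theoretical, and we see no specific societal risk arising from it.

## A. Proofs

Throughout, $P_q$ is the law of $(\omega,X)$ under query $q$, and $\varphi$ is the standard Gaussian density on $\mathbb R^d$.

### A.1. One Gaussian Observation Is Optimal

Call $\Phi:[0,\infty)^{\mathcal Q}\to\mathbb R$ *admissible* if it is continuous, positively homogeneous of degree one, and submodular. The last condition means $\Phi(w\vee w')+\Phi(w\wedge w')\le\Phi(w)+\Phi(w')$, with coordinatewise maximum and minimum.

**Theorem A.1** (Gaussian comparison). *Let the conditioning norm be Euclidean. Fix a retriever with encoder $E$, a prior $\mu$ on $\mathcal Q$, and $L\ge0$. Draw $q\sim\mu$. Let $\Pi$ be its posterior given $(\omega,X)$, and $\Pi^G$ its posterior given the observation (4). Let $\Phi$ be admissible. If $K\le L$ almost surely, then*

$$\mathbb E\,\Phi(\Pi)\ \le\ \mathbb E\,\Phi(\Pi^G)=\int\Phi\big((\mu_q\,\varphi(y-LE(q)))_q\big)\,dy.\tag{7}$$

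*Equality holds for $dX_t=LE(q)\,dt+dW_t$. If $\Phi\ge0$, then with no assumption on $K$,*

$$\mathbb E\big[\Phi(\Pi)\,\mathbf 1\{K\le L\}\big]\le\mathbb E\,\Phi(\Pi^G).\tag{8}$$

**Interpretation** Let $\nu$ be a measure on $\mathcal Q$ with positive weights, and let $G$ be concave with $G(0)=0$. The set function $A\mapsto G(\nu(A))$ is submodular, so

$$\Phi(w)=\int_0^\infty G\big(\nu\{q:w_q>t\nu_q\}\big)\,dt\tag{9}$$

is admissible. With counting measure, this gives $\sum_j\gamma_jw_{(j)}$ for any gains $\gamma_1\ge\gamma_2\ge\dots\ge0$, where $w_{(j)}$ is the $j$-th largest coordinate. This is the best expected gain from ranking the candidate queries, and it covers accuracy, hit rate and reciprocal rank.

The function $\sum_qw_q\log(w_q/\sum_rw_r)$ is also admissible, since its mixed derivatives are negative. So a run with $K\le L$ carries at most $I(q;Y)\le\frac12\log\det(I+L^2\Sigma)$ nats about the query, where $\Sigma$ is the covariance of $E(q)$.

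**Proof** We show that the value of the remaining budget is a supermartingale. Discard queries of prior zero, and write $c_q=E(q)$.

1. **Likelihood ratios**: Fix a reference query $q_0$, and write $\mathbb E_0$ for expectation under $P_{q_0}$. Let $h_q(t)$ be the drift for $q$ minus the drift for $q_0$, divided by $g(t)$. These processes are bounded, and

$$|h_q(t)-h_r(t)|\le\lambda_t|c_q-c_r|.\tag{10}$$

Let $W$ be the Brownian motion driving (2) under $P_{q_0}$, and put

$$w_q(t)=\mu_q\exp\Big(\int_0^t\langle h_q,dW\rangle-\frac12\int_0^t|h_q|^2\Big).$$

Each $w_q$ is a positive square-integrable martingale with $dw_q=w_q\langle h_q,dW\rangle$. Girsanov's theorem and uniqueness in law give $w_q(1)=\mu_q\,dP_q/dP_{q_0}$. By Bayes' rule and homogeneity, for every event $H$ determined by $(\omega,X)$,

$$\mathbb E[\Phi(\Pi)\mathbf 1_H]=\mathbb E_0[\Phi(w(1))\mathbf 1_H].\tag{11}$$

2. **The value function**: Fix $\epsilon\in(0,1]$. Let $\xi_q$ be standard Gaussians, independent of each other and of $Z$. For positive $w$ and $s\ge0$, define

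$$V(w,s)=\mathbb E\,\Phi\Big(\big(w_q\,e^{\sqrt s\langle c_q,Z\rangle-s|c_q|^2/2+\epsilon\xi_q}\big)_q\Big).$$

Continuity and homogeneity give $|\Phi(w)|\le C\sum_qw_q$, and $V$ obeys a bound of the same form. In the coordinates $y=\log w$, the function $V(\cdot,0)$ is a convolution with a nondegenerate Gaussian. It is therefore smooth, and each of its $y$-derivatives is bounded by a multiple of $\sum_qe^{y_q}$. We may thus differentiate under the expectation. Gaussian integration by parts gives

$$\partial_sV=\frac12\sum_{q,r}A_{qr}\langle c_q,c_r\rangle,\qquad A_{qr}=w_qw_r\,\partial_{w_q}\partial_{w_r}V.$$

3. **Signs of the second derivatives**: Multiplying coordinates by positive numbers commutes with $\vee$ and $\wedge$. Hence $V(\cdot,s)$ is submodular, and $A_{qr}\le0$ for $q\ne r$. It is also homogeneous of degree one, so Euler's identity gives $\sum_rA_{qr}=0$. Therefore, for any vectors $u_q$,

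$$\frac12\sum_{q,r}A_{qr}\langle u_q,u_r\rangle=\frac14\sum_{q\ne r}|A_{qr}|\,|u_q-u_r|^2.\tag{12}$$

In particular, $\partial_sV\ge0$.

4. **The supermartingale**: Let $s(t)=L^2-\int_0^t\lambda^2$ and $\tau=\inf\{t:s(t)<0\}\wedge1$. By Itô's formula and (12), the drift of $V(w(t),s(t))$ before time $\tau$ is

$$\frac14\sum_{q\ne r}|A_{qr}|\Big(|h_q-h_r|^2-\lambda_t^2|c_q-c_r|^2\Big).$$

This is nonpositive by (10). The stopped process is dominated by a multiple of $\sup_t\sum_qw_q(t)$, which is integrable by Doob's inequality. It is therefore a supermartingale, and

$$\mathbb E_0V(w(\tau),0)\le\mathbb E_0V(w(\tau),s(\tau))\le V(\mu,L^2).$$

5. **Conclusion**: Let $\epsilon\to0$. Dominated convergence bounds $\mathbb E_0\Phi(w(\tau))$ by the integral in (7). That integral equals $\mathbb E\Phi(\Pi^G)$ by homogeneity. On the event $\{K\le L\}$ we have $\tau=1$, so (11) yields both (7) and (8). For the drift $LE(q)$, the likelihood ratios depend only on $X_1-X_0$, which has the law (4). This gives equality. ∎

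### A.2. Matching Lower and Upper Bounds on Conditioning Complexity

**Theorem A.2** (Sharp conditioning complexity). *Let the conditioning norm be Euclidean, and let $\delta,\eta\in(0,1)$.*

*(a) For exact retrieval, $\beta_d(\delta)$ equals the infimum of $\max_i|x_i|$ over all codes $x_1,\dots,x_N\in\mathbb R^d$ for which some randomized decoder recovers each $i$ from $x_i+Z$ with probability at least $1-\delta$.*

*(b) For every task and every retriever, some query $q$ satisfies*

$$P_q\big[\text{success and }R^2K^2\le(1-\eta)B(d,N^*)^2\big]\le\frac{20}{\eta^2\,v(d,N^*)}.$$

*(c) Every task has a retriever with budget at most $(1+\eta)B(d,N)$ whose error on every query is at most $300/(\eta^2v(d,N))$.*

*Consequently, for fixed $\delta$, we have $\beta_d(\delta)=(1+o(1))B(d,N^*)$ whenever $v(d,N^*)\to\infty$ and $\log(N/N^*)=o(v(d,N^*))$.*

**Interpretation** Part (a) is an identity for every finite $d$, $N$ and $\delta$. Part (b) says that high sensitivity cannot be confined to states that the sampler rarely visits. When $v(d,N^*)$ is large, runs below the threshold almost never succeed on the hard query. For exact retrieval $N=N^*$, and the last assertion becomes (5).

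**Proof**

1. **Exact reduction**: A code and its decoder give a retriever with $g=1$, $X_0=0$ and $b_t=E(q)$, where $E(q)$ is the codeword of $\mathcal S_q$. Its budget is at most the radius of the code.

Conversely, take a retriever with $K\le L$ and error at most $\delta$, and keep one query per relevance set. Apply (7) with $\Phi(w)=\max_qw_q$. For every prior, it gives a decoder for the code $(LE(q))_q$ with average success at least $1-\delta$. The success vectors of randomized decoders form a convex subset of $[0,1]^N$, which is compact by weak-* compactness. By the minimax theorem, one decoder succeeds with probability at least $1-\delta$ on every word. The code has radius at most $LR$, which proves (a).

2. **An admissible bound on success**: Let $\mu$ attain (1), and restrict to its support. Take $\Phi$ as in (9), with $\nu=\mu$ and $G(x)=\min\{x,1/N^*\}$. The set $A$ of queries that accept any fixed output has $\mu(A)\le1/N^*$. So for every $t_0\ge0$,

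$$\sum_{q\in A}w_q\ \le\ \Phi(w)\ \le\ \frac{t_0}{N^*}+\sum_qw_q\mathbf 1\{w_q>t_0\mu_q\}.\tag{13}$$

The first inequality uses $\sum_Aw_q=\int_0^\infty\mu\{q\in A:w_q>t\mu_q\}\,dt$. The second splits the integral (9) at $t_0$. By (8), the $\mu$-average of $P_q[\text{success and }K\le L]$ is at most $\mathbb E\Phi(\Pi^G)$.

3. **Converse**: Write $v=v(d,N^*)$, $s_0=(N^*)^{2/d}-1$ and $s=(1-\eta)s_0$, so that $v=ds_0/(1+s_0)$. Take $L=\sqrt{sd}/R$, or $L=0$ if $R=0$. The points $x_q=LE(q)$ satisfy $|x_q|^2\le sd$. Let $\psi$ be the density of $\mathcal N(0,(1+s)I_d)$, and let $\imath(x,y)=\log(\varphi(y-x)/\psi(y))$. Then

$$\imath(x_q,x_q+Z)=\frac d2\log(1+s)+\frac{|x_q|^2+2\langle x_q,Z\rangle-s|Z|^2}{2(1+s)}.$$

Its mean is at most $\frac d2\log(1+s)\le\log N^*-\eta v/2$. Its variance is at most

$$\frac{4sd+2s^2d}{4(1+s)^2}\le\frac{sd}{1+s}\le v.$$

Apply (13) with $w_q=\mu_q\varphi(y-x_q)$ and $t_0=N^*e^{-\eta v/4}\psi(y)$, and integrate over $y$. Chebyshev's inequality gives

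$$\mathbb E\Phi(\Pi^G)\le e^{-\eta v/4}+\frac{16}{\eta^2v}\le\frac{20}{\eta^2v}.$$

Some query is no better than the average, which proves (b).

4. **Achievability**: Now write $v=v(d,N)$ and $s=(1+\eta)(N^{2/d}-1)$, and define $\psi$ and $\imath$ with this $s$. We may assume $\eta^2v>300$. Draw $2N$ independent words from $\mathcal N(0,sI_d)$. Decode $y$ to the unique word with $\imath(x,y)>\log N+\eta v/8$, if there is one.

For the transmitted word, $\imath$ has mean $\frac d2\log(1+s)\ge\log N+\eta v/4$ and variance $ds/(1+s)\le2v$. It misses the threshold with probability at most $128/(\eta^2v)$. For any other word, $\mathbb Ee^{\imath}=1$. So some other word passes with probability at most $2e^{-\eta v/8}\le16/(\eta^2v)$. A word has $|x|^2>(1+\eta)sd$ with probability at most $2/(\eta^2d)\le2/(\eta^2v)$; count such a word as always wrong.

Some code therefore has average error at most $146/(\eta^2v)$. Its best $N$ words each have error at most $292/(\eta^2v)<1$, and hence norm at most $(1+\eta)B(d,N)$. Assign them to $N$ outputs that cover the queries, and use the retriever from Step 1. This proves (c).

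5. **Asymptotics**: The derivative of $\log B(d,N)$ with respect to $\log N$ is $1/v(d,N)$, and $v$ increases with $N$. Hence $B(d,N)/B(d,N^*)\le(N/N^*)^{1/v(d,N^*)}\to1$. Apply (b) and (c) with $\eta=v(d,N^*)^{-1/3}$. ∎

### A.3. Token Norms and Single-Document Sampling

**Theorem A.3** (Arbitrary norms). *There are absolute constants $c,C>0$ such that the following hold for every $d\ge2$ and every norm on $\mathbb R^d$.*

*(a) Every task with $N^*\ge2$ satisfies $c\,B(d,N^*)\le\beta_d(1/4)\le C\,B(d,N)$.*

*(b) Let $1\le k\le d$ and $n\ge16k$, and let the queries be all $k$-subsets of $n$ documents. Let $\beta^{\rm doc}$ be the infimal budget of a retriever that outputs one document and, on every query, gives each relevant document probability at least $3/(4k)$. Then*

$$\frac c{\sqrt k}\,B\Big(d,\binom nk\Big)\le\beta^{\rm doc}\le\frac C{\sqrt k}\,B\Big(d,\binom nk\Big).$$

**Interpretation** For exact retrieval, no norm on token sequences gains more than a constant factor over a Euclidean vector with equally many coordinates. Changing the output does help. The embedding in (b) must serve every relevant document, but each run reads only the part it needs.

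**Proof** The lower bounds use a covering argument in the style of Yang & Barron (1999). The construction uses rejection sampling with shared randomness (Harsha et al., 2010).

1. **Nearby embeddings give similar runs**: Suppose $K\le L$. Put $x_q=LE(q)$ and $\beta=LR$. By Girsanov's theorem, $dP_q/dP_r=\exp(\mathcal M-\frac12\langle\mathcal M\rangle)$, where $\mathcal M$ is a stochastic integral under $P_r$ with $\langle\mathcal M\rangle\le\|x_q-x_r\|^2$. Its square is $e^{\langle\mathcal M\rangle}$ times an exponential martingale, so

$$\mathbb E_{P_r}(dP_q/dP_r)^2\le e^{\|x_q-x_r\|^2}.$$

2. **Covering**: Consider $k$ independent runs. Suppose that events $H_q$ satisfy $P_q^{\otimes k}(H_q)\ge p$, and that $\sum_q\mu_q\mathbf 1_{H_q}\le1/N_0$ pointwise for some prior $\mu$. Take a $\rho$-net of the $x_q$ consisting of $Q$ of these points, and let $r(q)$ index the center assigned to $q$. Applying Cauchy–Schwarz twice gives

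$$p\le e^{k\rho^2/2}\sum_q\mu_q\,P_{r(q)}^{\otimes k}(H_q)^{1/2}\le e^{k\rho^2/2}\sqrt{Q/N_0}.$$

Thus $N':=p^2N_0\le Qe^{k\rho^2}$. We can take $Q=1$ when $\rho=2\beta$, and $Q\le(1+2\beta/\rho)^d$ in general. The choices $\rho=2\beta$ and $\rho=\sqrt{d/k}$ give

$$\log N'\le4k\beta^2,\qquad (N')^{1/d}\le e\big(1+2\beta\sqrt{k/d}\big).$$

Assume $N'>1$. Use the first bound if $\log N'\le2d$, and the second otherwise. In both cases,

$$\beta\ge\frac1{2e^2\sqrt k}\sqrt{\min\{d,\log N'\}}\,(N')^{1/d}.\tag{14}$$

3. **The lower bounds**: For (a), use one run, the success events, and the prior from (1). Then $N'=9N^*/16$, and (14) with (6) gives the claim.

For (b), use the uniform prior, and let $H_q$ be the event that the $k$ outputs form exactly $\mathcal S_q$. Its probability is at least $k!\,(3/(4k))^k\ge(3/(4e))^k$, so $N'\ge(n/(14k))^k$. Since $k\le d$ and $(n/k)^k\le\binom nk\le(en/k)^k$, equation (6) gives

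$$\frac1{\sqrt k}B\Big(d,\binom nk\Big)\asymp\sqrt{\min\{d/k,\log(n/k)\}}\;(n/k)^{k/d}.\tag{15}$$

As $n\ge16k$, the bound (14) is at least a constant times (15).

4. **Selecting a document**: The construction needs only $k\le d$ and $n\ge2k$. Put $M=\lceil n/k\rceil$, and arrange the documents in $k$ blocks with positions $0,\dots,M-1$. The *load* of a block is its number of relevant documents.

The seed contains $4M$ independent trials. Each consists of a uniform block and a uniform integer in $\{1,\dots,M\}$. A trial is accepted if its integer is at most the load of its block, which has probability $1/M$. The first accepted trial selects a block with probability proportional to its load $l$. Using a further uniform $U\in(0,1]$ from the seed, select the $\lceil Ul\rceil$-th smallest relevant position $x$ in that block. Some trial is accepted with probability at least $1-e^{-4}$. Given this, the selected document is uniform on $\mathcal S_q$.

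5. **Transmitting the selection**: Let $a=\lceil\min\{d/k,\log_2M\}\rceil$ and $D_j=2^{a(2^j-1)}$. Let $J\ge1$ be the least index with $D_J\ge M$. Define the symbols

$$z_j=\lfloor x/D_j\rfloor\bmod 2^{a2^j}\qquad(0\le j<J),$$

and let $z_J$ be the index of the first accepted trial. If no trial is accepted, use fixed default symbols. Each $z_j$ has an alphabet of size at most $2^{a2^j+1}$. The symbols and the seed determine the selected document.

Take $g=1$ and $X_0=0$. Let the drift be constant in time and equal to the concatenation of the vectors $4\sqrt{a2^j}\,e_{z_j}$, for $0\le j\le J$. Read each symbol as the index of the largest coordinate in its part of $X_1$. Given the seed, symbol $j$ is misread with probability at most $2^{a2^j}e^{-4a2^j}\le e^{-3\cdot2^j}$. These bounds sum to less than $0.06$. So each relevant document is output with probability at least $0.94(1-e^{-4})/k>3/(4k)$.

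6. **Choosing the encoder**: Let the partition $\mathcal P_j$ group queries by the multiset of pairs $(\text{block},\lfloor\text{position}/D_j\rfloor)$ of their relevant documents. Then $\mathcal P_0$ consists of singletons, $\mathcal P_j$ refines $\mathcal P_{j+1}$, and $\mathcal P_J$ records only the loads. Counting multisets gives

$$|\mathcal P_j|\le(3eM/D_j)^k\quad(j<J),\qquad|\mathcal P_J|\le4^k.$$

The seed and the cell of $\mathcal P_j$ determine $z_j$, because rounding down preserves the order of positions. Suppose $j$ is the largest index at which two queries lie in different cells. For every seed, their drifts then differ by at most

$$\Big(2\sum_{i\le j}16a2^i\Big)^{1/2}\le\ell_j:=8\sqrt{a2^j}.$$

Lemma B.2 gives an injective encoder with $K\le1$ and $R\le2\sum_{j\le J}\ell_j|\mathcal P_j|^{1/d}$.

The bound on the term $j=J$ is at most $\sqrt2$ times the bound on the term $j=J-1$. If $J\ge2$, then $a<\log_2M$, and so $a\ge d/k$. Hence $D_j^{k/d}\ge2^{2^j-1}$ for all $j<J$; for $j=0$ this is trivial. Using $k\le d$,

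$$R\le48e(1+\sqrt2)\sqrt a\,M^{k/d}\sum_{j\ge0}2^{j/2+1-2^j}\le C\sqrt a\,M^{k/d}.$$

By (15), this proves the upper bound in (b). For (a), take $k=1$ and $n=N$, and let the documents stand for $N$ outputs that cover the queries. ∎

## B. Constructing the Encoder

Fix any norm on $\mathbb R^d$, with $d\ge2$. Normalize volume so that the ball $\mathbb B(z,r)$ has volume $r^d$. The volume recursion below follows Bădoiu et al. (2006). To keep its constant independent of $d$, we carve out irregular regions by averaging over balls, in the spirit of Mendel & Naor (2007).

**Lemma B.1.** *Let $\ell>0$, $u\ge0$ and $F(s)=(s^{1/d}+2\ell)^d$. Every bounded Borel set $\Omega$ of volume at least $F(u)$ has Borel subsets $U\ne\emptyset$ and $\Omega'$ with*

$$\operatorname{vol}U\ge u,\qquad\operatorname{vol}(\Omega\setminus\Omega')\le F(u),\qquad\operatorname{dist}(U,\Omega')\ge\ell.$$

**Proof** If $u=0$, take one point and delete the ball of radius $\ell$ around it. Otherwise, start with $U=\emptyset$ and $\Omega'=\Omega$. While $s=u-\operatorname{vol}U$ is positive, we maintain $\operatorname{vol}(\Omega\setminus\Omega')\le F(u)-F(s)$. In particular, $\operatorname{vol}\Omega'\ge F(s)\ge\ell^d$.

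1. **Finding a ball**: Put $r=s^{1/d}$, and let $f_i(z)=\operatorname{vol}(\Omega'\cap\mathbb B(z,r+i\ell))$ for $i=1,2$. By Fubini's theorem, $\int f_i=(r+i\ell)^d\operatorname{vol}\Omega'$. Let $\theta=1-\ell^2/(u^{1/d}+\ell)^2<1$. Since $1\le d/2\le d-1$,

$$\frac{\int f_2}{\int f_1}=\Big(1-\frac{\ell^2}{(r+\ell)^2}\Big)^{d/2}\Big(1+\frac{2\ell}r\Big)^{d/2}\le\theta\Big(1+\frac{2\ell}r\Big)^{d-1}=\theta F'(s).$$

Thus $\int(f_1-f_2/F'(s))\ge(1-\theta)\ell^{2d}$. The integrand vanishes outside a bounded set that does not depend on the step. So some $z$ has $f_1(z)-f_2(z)/F'(s)\ge\gamma$, where $\gamma>0$ does not depend on the step.

2. **Carving**: Add $\Omega'\cap\mathbb B(z,r+\ell)$ to $U$, and delete $\mathbb B(z,r+2\ell)$ from $\Omega'$. This preserves the distance condition. If $f_1(z)\ge s$, stop. The last deletion costs at most $(r+2\ell)^d=F(s)$, so the total cost is at most $F(u)$.

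Otherwise, concavity of $F$ gives $f_2(z)\le F'(s)f_1(z)\le F(s)-F(s-f_1(z))$, so the invariant persists. Each step adds at least $\gamma$ to $\operatorname{vol}U$, so the process ends. ∎

**Lemma B.2.** *Let $\mathcal P_0,\dots,\mathcal P_J$ be partitions of $\mathcal Q$, each refining the next, and let $\ell_0,\dots,\ell_J>0$. There is an encoder with*

$$\max_q\|E(q)\|\le2\sum_{j=0}^J\ell_j|\mathcal P_j|^{1/d}$$

*such that $\|E(q)-E(r)\|\ge\ell_j$ whenever $j$ is the largest index at which $q$ and $r$ lie in different cells.*

**Proof**

1. **Volumes**: View the cells as a tree whose root has the cells of $\mathcal P_J$ as children. For $A\in\mathcal P_j$, define $u_A=\sum_{A'\text{ child of }A}R_{A'}^d$ and $R_A=u_A^{1/d}+2\ell_j$, with $u_A=0$ at the leaves. Minkowski's inequality and induction give

$$\Big(\sum_{A\in\mathcal P_j}R_A^d\Big)^{1/d}\le2\sum_{i\le j}\ell_i|\mathcal P_i|^{1/d}.$$

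2. **Regions**: Give the root the centered ball of volume $\sum_{A\in\mathcal P_J}R_A^d$. Inside the region of each node, apply Lemma B.1 to its children in turn, each time in the remaining set $\Omega'$. A child $A\in\mathcal P_j$ receives a nonempty region of volume at least $u_A$ and consumes at most $R_A^d$. So enough volume always remains for the later children. Regions of siblings in $\mathcal P_j$ are at least $\ell_j$ apart. Finally, let $E(q)$ be any point in the region of the leaf containing $q$. ∎
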